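# A Short Proof of the Landscape Theorem for Quasi-Newton Eigensubspace Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kang, Chatterjee, and Roychowdhury base an adaptive eigensubspace algorithm on a family of deflated penalty costs. For a positive definite covariance matrix with simple leading eigenvalues, their landscape theorem says that the ordered, scaled principal eigenvectors minimize these costs globally, column by column, and that all other equilibria are unstable. We obtain both assertions by substitution in one identity, without Hessians or a prior classification of the equilibria. We also show that their convergence theorem for the algorithm is false as stated. We prove its conclusions when the initial vectors are close to the eigenvectors and have length at least one, and the covariance estimates stay close to the true covariance and converge to it.**

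***Index Terms*—Deflation, global minimum, penalty function, principal component, stability.**

## I. Introduction

Principal eigenvectors can be found by unconstrained minimization if the unit-length constraint is replaced by a penalty. Chauvin [2] describes the landscape of such a cost for one vector. Kang *et al.* [1] treat several vectors by deflation, and their landscape theorem [1, Th. 2] is the subject of this paper. Their proof starts from a list of all equilibria, handles zero columns separately, and then runs an induction in which the spectra of four Hessians are computed. These computations are local, and the step to global minimality is not written out.

Shorter arguments are known for related costs. Li *et al.* [3, Sec. 2] study a cost equivalent to the one-vector case. They list the stationary points, test the Hessian against the leading eigenvector, and reach global minimality through coercivity. Gao *et al.* [4, Th. 3.1] treat several vectors with a different deflation. They classify the fixed points by induction and then examine a block triangular Jacobian. Gemp *et al.* [5] use the deflation of [1] on the unit sphere and identify the ordered eigenvectors as a Nash equilibrium.

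The proof given here dispenses with the classification, the second derivatives, and the coercivity argument. One identity compares the cost at any point with the cost at a critical point. At the desired eigenvector, it is a sum of two nonnegative terms. At any other critical point, it displays a descent direction.

The ingredients have precedents. The identity is the quartic counterpart of one used in cubic regularization by Carmon and Duchi [6, eq. (9)], and Hsia *et al.* [7, proof of Th. 1] use the same regrouping for general powers. Perturbing the first incorrect column toward its target eigenvector follows [3] and [4].

Section II contains the complete proof of the landscape theorem. The remaining sections concern the separate convergence claim [1, Th. 3]. Section III proves a corrected version, Section IV gives counterexamples to the original, and Section V concludes.

## II. Landscape of the Deflated Costs

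Fix $\mu>0$ and $1\le p\le N$. Let $R$ be a symmetric $N\times N$ matrix with orthonormal eigenvectors $\phi_1,\dots,\phi_N$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The only hypothesis is that of [1].

*Assumption A1):* All eigenvalues of $R$ are positive, and $\lambda_1,\dots,\lambda_p$ are simple.

For $W=[\mathbf w^1\ \cdots\ \mathbf w^p]$, the costs are

$$J_i=-\mathbf w^{iT}R^i\mathbf w^i+\mu\left(\|\mathbf w^i\|^2-1\right)^2,\qquad R^i=R-\sum_{j<i}\mathbf w^j\mathbf w^{jT}R. \tag{1}$$

As in [1], each $J_i$ is minimized over its own column $\mathbf w^i$, and $W$ is an *equilibrium* if $\nabla_{\mathbf w^j}J_i=0$ for all $i,j$. Every equilibrium is a rest point of the descent flow

$$\dot{\mathbf w}^i=-\nabla_{\mathbf w^i}J_i,\qquad i=1,\dots,p. \tag{2}$$

Put

$$\sigma(\mathbf w)=2\mu\left(\|\mathbf w\|^2-1\right),\qquad \rho_i=\sqrt{1+\lambda_i/(2\mu)},$$

so that $\sigma(\rho_i\phi_i)=\lambda_i$. Call column $i$ *principal* if $\mathbf w^i=\pm\rho_i\phi_i$, and call $W$ principal if all its columns are.

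We first recover [1, Th. 1]. Its easy direction confirms that the points named in the landscape theorem are equilibria. It plays no part in the proof of minimality or instability.

*Theorem 1:* Under A1), $W$ is an equilibrium if and only if its columns are mutually orthogonal and satisfy $R\mathbf w^i=\sigma(\mathbf w^i)\mathbf w^i$. The last equation says that $\mathbf w^i$ is zero or is an eigenvector of length $\sqrt{1+\lambda/(2\mu)}$, where $\lambda$ is its eigenvalue.

*Proof:* Column $j<i$ enters $J_i$ only through the product $ab$, where $a=\mathbf w^{iT}\mathbf w^j$ and $b=\mathbf w^{jT}R\mathbf w^i$. The stated conditions give $a=b=0$. So does equilibrium: multiplying $\nabla_{\mathbf w^j}J_i=b\mathbf w^i+aR\mathbf w^i=0$ by $\mathbf w^{jT}$ gives $ab=0$, hence $b\mathbf w^i=aR\mathbf w^i=0$, and hence $a=b=0$. A product of two vanishing factors has zero gradient, so the equilibrium equations reduce to $R\mathbf w^i=\sigma(\mathbf w^i)\mathbf w^i$. ∎

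The next statement contains [1, Th. 2].

*Theorem 2:* Under A1), the following hold.

a) If the columns before the $i$th are principal, the global minimizers of $J_i$ over $\mathbf w^i$ are exactly $\pm\rho_i\phi_i$. Thus the principal matrices are the strict global minimum points of the family (1), unique up to the signs of their columns.

b) Every other equilibrium, and indeed every other rest point of (2), is unstable. Some $J_i$ decreases under arbitrarily small changes of $\mathbf w^i$, and the point is Lyapunov unstable for (2).

*Proof:* Let the columns before the $i$th be principal. Then

$$A:=R^i=R-\sum_{j<i}\rho_j^2\lambda_j\phi_j\phi_j^T$$

is symmetric. Since $\rho_j>1$, the deflation makes the first $i-1$ eigenvalues negative, and it leaves the others unchanged. Hence $\lambda_i$ is the largest eigenvalue of $A$, and it is simple, with eigenvector $\phi_i$.

Write $f$ for $J_i$ as a function of its own column, so that $\nabla f(\mathbf w)=2(\sigma(\mathbf w)I-A)\mathbf w$. If $A\mathbf u=\sigma(\mathbf u)\mathbf u$, then for every $\mathbf w$,

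$$\boxed{\,f(\mathbf w)-f(\mathbf u)=\mathbf w^T\big(\sigma(\mathbf u)I-A\big)\mathbf w+\mu\left(\|\mathbf w\|^2-\|\mathbf u\|^2\right)^2.} \tag{3}$$

Indeed, each side equals $-\mathbf w^TA\mathbf w+\mu\|\mathbf w\|^4-2\mu\|\mathbf w\|^2$ plus a constant, and each vanishes at $\mathbf w=\mathbf u$.

a) Take $\mathbf u=\rho_i\phi_i$, for which $\sigma(\mathbf u)=\lambda_i$. Both terms on the right of (3) are nonnegative. The first vanishes exactly when $\mathbf w$ is a multiple of $\phi_i$, and the second exactly when $\|\mathbf w\|=\rho_i$.

b) Let $\mathbf u=\mathbf w^i$ be the first nonprincipal column of a rest point $W$, so that $A\mathbf u=\sigma(\mathbf u)\mathbf u$. Then $\mathbf u$ is either zero or an eigenvector of $A$ for an eigenvalue other than $\lambda_i$. In both cases $\mathbf u\perp\phi_i$ and $\gamma:=\lambda_i-\sigma(\mathbf u)>0$. By (3),

$$f(\mathbf u+\delta\phi_i)-f(\mathbf u)=-\gamma\delta^2+\mu\delta^4<0\qquad\text{for }0<\delta<\sqrt{\gamma/\mu}.$$

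Start (2) from this perturbed point. The earlier columns do not depend on $\mathbf w^i$ and remain at rest. Thus $y=\phi_i^T\mathbf w^i$ satisfies $\dot y=2(\lambda_i-\sigma(\mathbf w^i))y$ with $y(0)=\delta$. Fix a bounded neighborhood of $W$ on which $\lambda_i-\sigma(\mathbf w^i)>\gamma/2$. While the trajectory stays there, $y(t)\ge\delta e^{\gamma t}$. It must therefore leave, however small $\delta$ is. ∎

*Remark 1:* The positive definiteness established in [1] can also be read from (3). For $\mathbf u=\pm\rho_i\phi_i$ and $\mathbf w=\mathbf u+\mathbf h$, the part of (3) that is quadratic in $\mathbf h$ is $\mathbf h^T(\lambda_iI-A)\mathbf h+4\mu(\mathbf u^T\mathbf h)^2$. This is positive for $\mathbf h\ne0$.

*Remark 2:* The columnwise meaning of minimization is essential. Let $p\ge2$ and $1<c<\lambda_1/\lambda_2$, and take $\mathbf w^1=t(\phi_1+\phi_2)$ and $\mathbf w^2=\phi_1-c\phi_2$. Then $J_2$ is a constant plus $t^2(1-c)(\lambda_1-c\lambda_2)$, so it has no minimum over both columns together.

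## III. Analysis of the Algorithm

The recursion [1, eqs. (9)–(12)] can be written as

$$\mathbf w_{k+1}^i=\frac{\|\mathbf w_k^i\|^2}{\tau_k^i}\big(\sigma(\mathbf w_k^i)I+R_k^i\big)\mathbf w_k^i, \tag{4}$$

$$\tau_k^i=\mu\left(\|\mathbf w_k^i\|^2-1\right)^2+\mathbf w_k^{iT}\big(\sigma(\mathbf w_k^i)I+R_k^i\big)\mathbf w_k^i, \tag{5}$$

where $R_k^i=R_k-\sum_{j<i}\mathbf w_k^j\mathbf w_k^{jT}R_k$. In [1], $R_k=k^{-1}\sum_{l\le k}\mathbf x_l\mathbf x_l^T$ is the sample covariance.

Besides A1), [1, Th. 3] assumes that each $R_k$ is bounded, symmetric, and nonnegative definite, and that $E[R_k]\to R$. It asserts that $\mathbf w_k^i\to\phi_i$ and $\tau_k^i\to\lambda_i$ from all initial vectors sufficiently near the $\phi_i$. Section IV shows that this is false. The conclusions do hold under the following stronger hypotheses. Matrix norms are spectral norms.

*Theorem 3:* Under A1), there is $\delta>0$, depending only on $R$, $p$, and $\mu$, with the following property. Suppose that (4) is started at time $k_0$ and that

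1) $\|\mathbf w_{k_0}^i-\phi_i\|\le\delta$ and $\|\mathbf w_{k_0}^i\|\ge1$ for $i=1,\dots,p$;
2) $\|R_k-R\|\le\delta$ for all $k\ge k_0$;
3) $R_k\to R$.

Then the recursion is well defined, $\mathbf w_k^i\to\phi_i$, and $\tau_k^i\to\lambda_i$ for $i=1,\dots,p$.

*Proof:* See the Appendix. ∎

For stationary ergodic data with mean zero and covariance $R$, the ergodic theorem gives 3) with probability one. Condition 2) then holds for all sufficiently large $k_0$, depending on the realization.

## IV. Counterexamples

None of the three added requirements can simply be deleted. In each example, $p=1$, $k_0=1$, and $R_k$ is the sample covariance of bounded, stationary, zero-mean data. The assumptions of [1, Th. 3] hold throughout.

### A. Initial Length Below One

Let $N=1$, and let the $x_k$ be independent and uniform on $\{\pm\sqrt{2\mu}\}$. Then $R_k=R=\lambda_1=2\mu$. With $s_k=w_k^2$, the recursion becomes

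$$w_{k+1}=\frac{2s_k^2}{(s_k-1)^2+2s_k^2}\,w_k,\qquad \tau_k=\mu(s_k-1)^2+2\mu s_k^2.$$

For $0<w_k<1$, the multiplier lies strictly between zero and one. From any start in $(0,1)$, however close to $\phi_1=1$, the sequence therefore decreases to zero, the only fixed point in $[0,1)$. Moreover, $\tau_k\to\mu\ne\lambda_1$.

Both conclusions of [1, Th. 3] thus fail, for every $\mu>0$, even with exact covariance estimates. The direction cosine used in the simulations of [1] ignores length and cannot detect this failure.

### B. Poor Early Covariance Estimates

Let $N=2$, and let the $\mathbf x_k$ be independent and uniform on $\{\pm2\phi_1,\pm\phi_2\}$, so that $\lambda_1=2$ and $\lambda_2=1/2$. With probability $1/2$, $R_1=\phi_2\phi_2^T$. In that event, every unit vector $\mathbf w_1\ne\pm\phi_1$ is sent to a multiple of $\phi_2$. Every $R_k$ is diagonal in the basis $\phi_1,\phi_2$, so the iterates never leave that line.

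### C. Convergence of the Means Only

Let $N=1$ and $x_k=\xi$ for all $k$. Here $\xi$ has a symmetric distribution, and $\xi^2$ takes the values $1\pm\varepsilon$ with equal probability, where $0<\varepsilon<1$ is arbitrarily small. Then $E[R_k]=R=1$. From $w_1=1$ we get $w_k=1$ and $\tau_k=\xi^2\ne\lambda_1$ for all $k$.

## V. Conclusion

The landscape theorem of [1] follows from two substitutions in (3), once one observes that deflation makes $\lambda_i$ the largest eigenvalue. The argument covers every $\mu>0$ and $p\le N$, and it allows repeated eigenvalues beyond the $p$th. Convergence of the quasi-Newton recursion is a separate matter. It fails under the hypotheses of [1] and holds under those of Theorem 3.

## Appendix

We prove Theorem 3, beginning with a single column. The estimate for the direction is the usual tangent estimate for a perturbed power method; compare Hardt and Price [8].

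*Lemma:* Let $A$ be symmetric and nonnegative definite, with a simple largest eigenvalue $\lambda>0$ and corresponding unit eigenvector $\phi$. Consider (4) and (5) for one vector, with matrices $A_k\to A$, not necessarily symmetric, in place of $R_k^i$. For every $\varepsilon>0$, there is $\delta>0$, depending only on $A$, $\mu$, and $\varepsilon$, such that the following holds. If

$$\|\mathbf w_{k_0}-\phi\|\le\delta,\qquad \|\mathbf w_{k_0}\|\ge1,\qquad \sup_{k\ge k_0}\|A_k-A\|\le\delta,$$

then the iterates are well defined and remain within $\varepsilon$ of $\phi$, and $\mathbf w_k\to\phi$, $\tau_k\to\lambda$.

*Proof:* Primes denote the next iterate. Write $\mathbf w=\alpha(\phi+\mathbf z)$ with $\alpha>0$ and $\mathbf z\perp\phi$, and set

$$t=\|\mathbf z\|,\quad s=\|\mathbf w\|^2,\quad d=s-1,\quad e=\|A_k-A\|,\quad q=\mathbf w^TA_k\mathbf w.$$

We work in the region $0\le d\le1$, $t\le\beta$, $e\le\beta$. Since $q/s\ge\lambda/(1+t^2)-e$, we can fix $0<\beta\le\min(1,\lambda/4)$ so that $q\ge\lambda/2$ there. In this region, $\sigma=2\mu d$ lies in $[0,2\mu]$, and $\tau=\mu d^2+2\mu ds+q$ is bounded above and is at least $\lambda/2$.

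*Direction.* The vector $\mathbf w'$ is a positive multiple of

$$(\sigma+\lambda)\phi+(\sigma I+A)\mathbf z+(A_k-A)(\phi+\mathbf z).$$

The last term has norm at most $2e\le\lambda/2$, so $\alpha'>0$. Let $\nu<\lambda$ be the norm of $A$ on $\phi^\perp$, with $\nu=0$ if $N=1$. Put $\kappa=(2\mu+\nu)/(2\mu+\lambda)<1$. Since $\sigma+\nu\le\kappa(\sigma+\lambda)$,

$$t'\le\frac{(\sigma+\nu)t+2e}{\sigma+\lambda-2e}\le\kappa t+\frac{8e}{\lambda}. \tag{6}$$

*Length.* Let $\mathbf r=A_k\mathbf w-(q/s)\mathbf w$ be the component of $A_k\mathbf w$ orthogonal to $\mathbf w$. Then $\|\mathbf r\|\le\|(A_k-\lambda I)\mathbf w\|\le2(\lambda t+e)$. With $\eta=\mu d^2/\tau\in[0,1]$, the recursion reads $\mathbf w'=(1-\eta)\mathbf w+(s/\tau)\mathbf r$. Therefore

$$s'=(1-\eta)^2s+(s/\tau)^2\|\mathbf r\|^2.$$

From $\tau\ge2\mu ds$ we get $2\eta s\le d$, and so $s'\ge s-2\eta s\ge1$. Also, $(1-\eta)^2s\le s-\eta$. Hence there are constants $0<c\le1/2$ and $C>0$, depending only on $A$ and $\mu$, such that

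$$0\le d'\le d-cd^2+C(t+e)^2. \tag{7}$$

Note that $d-cd^2$ is increasing on $[0,1]$.

*Invariance and limit.* Choose, in this order, $d_*\in(0,1]$, $t_*\in(0,\beta]$, and $e_*\in(0,t_*]$ with

$$4Ct_*^2\le cd_*^2,\qquad 8e_*/\lambda\le(1-\kappa)t_*.$$

By (6) and (7), the set $\{\alpha>0,\ 0\le d\le d_*,\ t\le t_*\}$ is invariant as long as $e\le e_*$. Since $\alpha^2=(1+d)/(1+t^2)$, this set lies within $\varepsilon$ of $\phi$ if $d_*$ and $t_*$ are chosen small enough. Take $\delta\le e_*$ so small that it contains all admissible initial vectors.

Finally, $e\to0$. Inequality (6) gives $\limsup t\le\kappa\limsup t$, so $t\to0$. By (7), $D=\limsup d$ satisfies $D\le D-cD^2$, so $d\to0$. Thus $\mathbf w_k\to\phi$, and (5) gives $\tau_k\to\lambda$. ∎

*Proof of Theorem 3:* The matrix $A^i=R-\sum_{j<i}\lambda_j\phi_j\phi_j^T$ satisfies the hypotheses of the lemma with $\lambda=\lambda_i$ and $\phi=\phi_i$. The matrix $R_k^i$ is a continuous function of $(R_k,\mathbf w_k^1,\dots,\mathbf w_k^{i-1})$, with value $A^i$ at $(R,\phi_1,\dots,\phi_{i-1})$.

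We show by induction on $i$ that, for every $\varepsilon>0$, a sufficiently small $\delta$ keeps the first $i$ columns within $\varepsilon$ of their targets and yields the asserted limits for them. There is nothing to prove for $i=0$.

For $i\ge1$, let $\delta_i$ be given by the lemma for $A^i$ and $\varepsilon$. Apply the induction hypothesis with a sufficiently small tolerance $\varepsilon'\le\varepsilon$. By continuity, we can then choose $\delta\le\delta_i$ so that $\|R_k^i-A^i\|\le\delta_i$ for all $k\ge k_0$ and $R_k^i\to A^i$. The lemma now applies to column $i$, which completes the induction. ∎

## References

[1] Z. Kang, C. Chatterjee, and V. P. Roychowdhury, "An adaptive quasi-Newton algorithm for eigensubspace estimation," *IEEE Trans. Signal Processing*, vol. 48, 2000.

[2] Y. Chauvin, "Principal component analysis by gradient descent on a constrained linear Hebbian cell," in *Proc. Int. Joint Conf. Neural Networks*, 1989, pp. 373–380.

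[3] Y. Li, J. Lu, and Z. Wang, "Coordinate-wise descent methods for leading eigenvalue problem," arXiv:1806.05647, 2018.

[4] W. Gao, Y. Li, and B. Lu, "Triangularized orthogonalization-free method for solving extreme eigenvalue problems," arXiv:2005.12161, 2020.

[5] I. Gemp, B. McWilliams, C. Vernade, and T. Graepel, "EigenGame Unloaded: When playing games is better than optimizing," arXiv:2102.04152, 2021.

[6] Y. Carmon and J. C. Duchi, "First-order methods for nonconvex quadratic minimization," arXiv:2003.04546, 2020.

[7] Y. Hsia, R.-L. Sheu, and Y. Yuan, "On the $p$-regularized trust region subproblem," arXiv:1409.4665, 2014.

[8] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," arXiv:1311.2495, 2013.
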